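# Bernstein Bounds with the Exact Tail Exponent for Linear Stochastic Approximation with Fixed Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the deviations of the last iterate of linear stochastic approximation (LSA) with a fixed stepsize $\alpha$. The error is asymptotically Gaussian as $\alpha\downarrow0$, yet it may have power-law tails for each fixed $\alpha$. Under the assumptions of Durmus et al. (2021), we prove one non-asymptotic bound that is sharp in both regimes. Its leading term has the optimal constant $\sqrt2$ and the variance of the central limit theorem. Its remainder is polynomial in $1/\delta$, with the exact critical exponent $1/p_\alpha$ at the given stepsize and with constants independent of $\alpha$. We prove a lower bound with the same exponent and identify the limit of $\alpha p_\alpha$. Suppose that this limit is finite, the noise is nondegenerate, and the matrices are irreducible or symmetric. Then the two bounds agree up to a constant factor, uniformly over small $\alpha$ and $\delta$: the stationary error has the tails of a Student distribution with $p_\alpha$ degrees of freedom.

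## 1 Introduction

This paper concerns the LSA recursion

$$\theta_{n+1}=\theta_n-\alpha\{\mathbf A_{n+1}\theta_n-\mathbf b_{n+1}\},\qquad n\in\mathbb N. \tag{1}$$

It approximates the solution $\theta^\star$ of $\bar A\theta=\bar b$ from i.i.d. unbiased observations $(\mathbf A_n,\mathbf b_n)$ of $(\bar A,\bar b)$. Least-squares regression and temporal difference learning are standard instances.

Our starting point is the main theorem of Durmus, Moulines, Naumov, Samsonov, Scaman and Wai [1]. For a unit vector $u$, it bounds $|u^\top(\theta_n-\theta^\star)|$, with probability $1-4\delta$ and up to a transient term, by

$$60\sqrt3\,e^{4/3}\sqrt{\alpha\,u^\top\Sigma u\,\log(2/\delta)}+C\alpha\Big\{\log^2\tfrac1\delta+\log^{1/2}\big(e+\tfrac1\alpha\big)\log^{3/2}\tfrac1\delta+p_0^2(d/\delta)^{1/p_0}\Big\}. \tag{2}$$

Here $\Sigma$ is the asymptotic covariance matrix. The order $p_0$ must lie below a threshold of order $1/\alpha$, which comes from a quadratic Lyapunov function. An example in [1] shows that some power of $1/\delta$ is unavoidable, but the correct power is not determined there.

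Related work falls into two groups. The first is non-asymptotic. The moment bounds of [2, 3, 4] also cover Markovian data, under the same kind of sufficient condition on the order of the moment. Kong and Srikant [5] recover Gaussian tails asymptotically from Wasserstein estimates. Wang et al. [6] compare tail probabilities with Gaussian ones up to an additive error, for additive noise. Tail behaviour under multiplicative noise is studied in [7, 8] for decreasing stepsizes.

The second group builds on the theory of Kesten [9]; see also [10, 11] and, for stochastic gradient descent, [12, 13]. It identifies the tail index under assumptions such as irreducibility and proximality. These are limit theorems as $\delta\downarrow0$ for fixed $\alpha$, so they do not say when the power law sets in as $\alpha$ varies. Comparisons with Student laws appear in [14] for a diffusion model. To our knowledge, no earlier bound has the exact exponent together with constants that are uniform in the stepsize.

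We prove such a bound under the assumptions of [1]. Let $p_\alpha$ be the critical order above which the moments of the products of the matrices $\mathrm I-\alpha\mathbf A_n$ grow exponentially. Suppose, to simplify, that $u^\top\Sigma u>0$ and that the matrices are irreducible or symmetric. Theorem 2 then gives, with probability at least $1-\delta$ and up to a transient term,

$$|u^\top(\theta_n-\theta^\star)|\le\sqrt{2\alpha\,u^\top\Sigma u\,\log(6/\delta)}+C\alpha\,p_\alpha\big\{(6/\delta)^{1/p_\alpha}-1\big\}, \tag{3}$$

where $C$ does not depend on $n$, $\alpha$ or $\delta$. For $\log(1/\delta)\le p_\alpha$ this is Bernstein's inequality. For smaller $\delta$ it is a power law with no loss in the exponent. General matrices require an additional power of $1+\alpha\log(1/\delta)$, and we show that this factor is necessary.

The main tool is a norm that turns the critical moment of the matrix products into a martingale. Such extremal norms are due to Barabanov [15] and Protasov [16], and Wirth [17] bounds their eccentricity on compact families of irreducible sets. The difficulty here is that $\mathrm I-\alpha\mathbf A_n$ tends to the identity, which preserves every subspace. We show that the eccentricity nevertheless stays bounded for moments of order at least a constant times $1/\alpha$.

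Section 2 gives the assumptions and defines $p_\alpha$. Section 3 treats products of random matrices, and Section 4 proves (3). Section 5 contains the lower bounds and the limit of $\alpha p_\alpha$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_Q=(x^\top Qx)^{1/2}$, and $\|X\|_{L^p}=\mathbb E^{1/p}[\|X\|^p]$. We write $X\in\operatorname{SG}(s^2)$ if $\mathbb E[e^{\lambda X}]\le e^{\lambda^2s^2/2}$ for all real $\lambda$. For $t\ge0$, set

$$\mathsf L_p(t)=p\,(e^{t/p}-1),\qquad \mathsf L_\infty(t)=t .$$

This function is nonincreasing in $p$. The letter $\mathsf D$ denotes constants that depend only on the parameters $a,\kappa,\mathrm C_A,\mathrm C_\varepsilon$ defined below. The letters $c,C,\alpha_0$ denote positive constants that may depend on $u$ and on the law of $(\mathbf A_1,\mathbf b_1)$. None of them depends on $\alpha,n,p,t$ or $\delta$.

## 2 Setting, Assumptions and the Critical Exponent

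The initial point $\theta_0\in\mathbb R^d$ is deterministic. We use the main assumption of [1].

**A1.** The pairs $(\mathbf A_n,\mathbf b_n)$ are i.i.d. with mean $(\bar A,\bar b)$, and:

1. $v^\top(\mathbf b_1-\bar b)\in\operatorname{SG}(\mathrm C_b^2)$ for every unit vector $v$;
2. $\|\mathbf A_1\|\le \mathrm C_A$ almost surely;
3. every eigenvalue of $\bar A$ has positive real part.

Let $Q$ solve $\bar A^\top Q+Q\bar A=\mathrm I$, let $\kappa$ be its condition number, and set

$$a=\frac1{2\|Q\|},\quad b_Q=2\sqrt\kappa\,\mathrm C_A,\quad \bar\alpha=\frac a{2b_Q^2},\quad \bar p=1+\frac{\bar\alpha}\alpha,\quad \rho=1-\frac{a\alpha}4 .$$

Throughout, $\alpha\in(0,\bar\alpha]$. In this notation, [1, Theorem 1] requires $\alpha<\bar\alpha$ and $2\le p_0<\bar p$. Since $a\le\|\bar A\|\le\mathrm C_A$, we have $\alpha\mathrm C_A\le1/8$.

Let $\varepsilon_n=\mathbf b_n-\mathbf A_n\theta^\star$ and $\mathrm C_\varepsilon^2=2\mathrm C_b^2+8\mathrm C_A^2\|\theta^\star\|^2$. By [1, Proposition 1 and Lemma 5],

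$$\|\mathrm I-\alpha\bar A\|_Q^2\le1-a\alpha,\qquad v^\top\varepsilon_1\in\operatorname{SG}(\mathrm C_\varepsilon^2\|v\|^2). \tag{4}$$

With $\Sigma_\varepsilon=\mathbb E[\varepsilon_1\varepsilon_1^\top]$, the matrix $\Sigma=\int_0^\infty e^{-s\bar A}\Sigma_\varepsilon e^{-s\bar A^\top}ds$ solves $\bar A\Sigma+\Sigma\bar A^\top=\Sigma_\varepsilon$.

Fix a unit vector $u$, and define

$$M_k=\mathrm I-\alpha\mathbf A_k^\top,\quad \Pi_k=M_k\cdots M_1,\quad v_k=\Pi_ku,\quad X_n(u)=\alpha\sum_{k=0}^{n-1}v_k^\top\varepsilon_{k+1}.$$

Unrolling (1) and reversing the order of the first $n$ observations gives the classical backward representation

$$u^\top(\theta_n-\theta^\star)\overset{\rm law}{=}v_n^\top(\theta_0-\theta^\star)+X_n(u). \tag{5}$$

The sequence $X_n(u)$ is a martingale for the filtration $(\mathcal F_n)$ generated by the observations. By Proposition 1 below, it is bounded in $L^2$. Its limit $X_\infty(u)$ has the law of $u^\top(\theta_\infty-\theta^\star)$, where $\theta_\infty$ follows the stationary distribution of (1).

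Call a subspace $V$ *invariant* if $\mathbf A_1^\top V\subset V$ almost surely. Let $U$ be the smallest invariant subspace containing $u$, and let $\mathbf B$ be the restriction of $\mathbf A_1^\top$ to $U$. For $p>0$, define

$$R_\alpha(p)=\lim_{n\to\infty}\big\|\Pi_n|_U\big\|_{L^p}^{1/n},\qquad p_\alpha=\sup\{p:R_\alpha(p)\le1\}. \tag{6}$$

The limit exists by submultiplicativity and lies in $[1-\alpha\mathrm C_A,1+\alpha\mathrm C_A]$. By Hölder's inequality, $R_\alpha$ is nondecreasing and $p\log R_\alpha(p)$ is convex, hence continuous. Proposition 1 gives $R_\alpha(\bar p)\le\rho$. Therefore $p_\alpha\in(\bar p,\infty]$, and $R_\alpha(p_\alpha)=1$ whenever $p_\alpha$ is finite.

We also need a measure of reducibility. Consider decompositions $U=V_1\oplus\dots\oplus V_m$, with levels $l_i\in\{0,\dots,r\}$, for which the blocks $\mathbf B^{ij}:V_j\to V_i$ satisfy two conditions:

- each $\mathbf B^{ii}$ is irreducible, meaning that only $\{0\}$ and $V_i$ are almost surely mapped into themselves;
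- for $i\ne j$, $\mathbf B^{ij}=0$ almost surely unless $l_i<l_j$.

A maximal chain of invariant subspaces provides such a decomposition with $l_i=i-1$. The *depth* $r_u\le d-1$ is the smallest possible $r$, and we fix a decomposition attaining it. It does not depend on $\alpha$. We have $r_u=0$ if $\mathbf B$ is irreducible. The same holds if $\mathbf A_1$ is almost surely symmetric, because orthogonal complements of invariant subspaces are then invariant.

**Example 1.** Following [1, Example 1], let $d=1$, and let $\mathbf A_n$ equal $1$ with probability $q_A\in(1/2,1)$ and $-1$ otherwise. Then $p_\alpha$ is the positive root of

$$q_A(1-\alpha)^p+(1-q_A)(1+\alpha)^p=1.$$

As $\alpha\downarrow0$, we have $\alpha p_\alpha\to\log\{q_A/(1-q_A)\}$ by Theorem 4, whereas $\alpha\bar p\to(2q_A-1)/8$. The ratio of these limits is at least $16$, and it is unbounded as $q_A\uparrow1$.

## 3 Products of Random Matrices at the Critical Moment

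We use the following case of [18, Proposition 4.3], obtained by taking matrices with one nonzero column. If $X,Y$ are random vectors with $\mathbb E[Y|X]=0$ and $p\ge2$, then

$$\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2. \tag{7}$$

We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

The first result is a vector form of [1, Corollary 1]. Applying the product to a fixed vector removes the dimension, as in [19].

**Proposition 1.** Assume A1. For all $v\in\mathbb R^d$, $p\le\bar p$ and $t\ge0$,

$$\mathbb E\big[\|M_1v\|_{Q^{-1}}^p\big]\le\rho^p\|v\|_{Q^{-1}}^p,\qquad \|\Pi_kv\|_{L^p}\le\sqrt\kappa\,\rho^k\|v\|, \tag{8}$$

$$\mathbb P\big(\exists k:\ \|\Pi_kv\|>\sqrt\kappa\,\rho^ke^{t/\bar p}\|v\|\big)\le e^{-t}. \tag{9}$$

*Proof.* It suffices to take $p=\bar p$. The norm $\|\cdot\|_{Q^{-1}}$ is dual to $\|\cdot\|_Q$, so (4) and (7) give

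$$\mathbb E^{2/\bar p}\big[\|M_1v\|_{Q^{-1}}^{\bar p}\big]\le\{1-a\alpha+(\bar p-1)b_Q^2\alpha^2\}\|v\|_{Q^{-1}}^2\le\rho^2\|v\|_{Q^{-1}}^2 .$$

Thus $(\rho^{-k}\|\Pi_kv\|_{Q^{-1}})^{\bar p}$ is a supermartingale, and the remaining claims follow. ∎

To go from $\bar p$ up to $p_\alpha$, we replace the quadratic norm by an extremal one. Let $\mathcal D$ be the set of random variables $f=f(\mathbf A_1)$ with $0\le f\le2$ and $\mathbb E[f]=1$. For a bounded random operator $B=B(\mathbf A_1)$, write $B_f=\mathbb E[fB]$. We need the following fact.

**(F)** If a subspace $W$ satisfies $B_fW\subset W$ for all $f\in\mathcal D$, then $BW\subset W$ almost surely.

Indeed, let $\zeta=w^\top Bv$ with $v\in W$ and $w\perp W$. Taking $f=1$ gives $\mathbb E[\zeta]=0$. Taking $f=1+\eta\zeta$ with small $\eta>0$ then gives $\mathbb E[\zeta^2]=0$.

**Lemma 1.** Assume A1. For every block $i$ and $p\in[\bar p,\infty)$, there are a norm $N_i$ on $V_i$ and a number $R_i\le R_\alpha(p)$ such that

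$$\|N_i(v-\alpha\mathbf B^{ii}v)\|_{L^p}=R_iN_i(v),\qquad \|v\|\le N_i(v)\le C\|v\|.$$

The constant $C$ does not depend on $\alpha$ or $p$.

*Proof.* Write $B=\mathbf B^{ii}$ and $M=\mathrm I-\alpha B$. The operator $M$ is invertible, since it is a diagonal block of an invertible block triangular operator.

*Existence.* Fix an orthonormal basis $(e_j)$ of $V_i$. Let $\mathcal K$ be the set of functions $h=N^p$, where $N$ is a seminorm and $\sum_jh(e_j)=1$. This set is convex by Minkowski's inequality. By the Arzelà–Ascoli theorem, it is compact for uniform convergence on the unit sphere.

Put $Th(v)=\mathbb E[h(Mv)]$. This is again the $p$-th power of a seminorm, and $\sum_jTh(e_j)>0$ because $M$ is invertible. Hence $h\mapsto Th/\sum_jTh(e_j)$ maps $\mathcal K$ continuously into itself. Schauder's fixed point theorem yields a nonzero seminorm $N$ and $R_i>0$ with $\|N(Mv)\|_{L^p}=R_iN(v)$.

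The kernel of $N$ is almost surely preserved by $M$, hence by $B$. By irreducibility, $N$ is a norm. Iterating the identity shows that $R_i$ is the $L^p$ growth rate of the $i$-th diagonal block of $\Pi_n|_U$. Thus $R_i\le R_\alpha(p)$.

*Uniformity.* For $f\in\mathcal D$, convexity of $N$ and Jensen's inequality give

$$N(v-\alpha B_fv)\le\mathbb E[fN(Mv)]\le\mathbb E^{1/p}[fN(Mv)^p]\le2^{1/p}R_iN(v).$$

We have $2^{1/p}\le1+\alpha/\bar\alpha$ and $R_i\le1+\alpha\mathrm C_A$. So the right-hand side is at most $(1+C_0\alpha)N(v)$, with $C_0$ independent of $\alpha$ and $p$. The expansion

$$e^{-sB_f}=e^{-s/\alpha}\sum_{j\ge0}\frac{(s/\alpha)^j}{j!}(\mathrm I-\alpha B_f)^j$$

then shows that

$$N(e^{-sB_f}v)\le e^{C_0s}N(v)\qquad\text{for all }s\ge0,\ f\in\mathcal D,\ v\in V_i. \tag{10}$$

Condition (10) involves neither $\alpha$ nor $p$. The seminorms that satisfy it and have maximum $1$ on the unit sphere form a compact set. The kernel of each of them is preserved by all $e^{-sB_f}$, hence by all $B_f$. By (F) and irreducibility, each of them is a norm. By compactness, their minima on the unit sphere are bounded below by a positive constant. Rescaling $N$ completes the proof. ∎

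**Proposition 2.** Assume A1. For $p\in[\bar p,\infty)$ and $\eta\in(0,1]$, there is a norm $N$ on $U$ such that

$$\|N(M_1v)\|_{L^p}\le\{R_\alpha(p)+\alpha\eta\}N(v),\qquad \|v\|\le N(v)\le C\eta^{-r_u}\|v\|,$$

with $C$ independent of $\alpha,p,\eta$. Moreover, $\max_iR_i=R_\alpha(p)$.

*Proof.* Write $v=\sum_iv^i$ with $v^i\in V_i$. For $\zeta\in(0,1]$, set $N(v)=\sum_i\zeta^{-l_i}N_i(v^i)$. Minkowski's inequality and Lemma 1 give

$$\|N(M_1v)\|_{L^p}\le\sum_i\zeta^{-l_i}\Big\{R_iN_i(v^i)+C\alpha\sum_{j:\,l_j>l_i}N_j(v^j)\Big\}\le\big(\max_iR_i+C_1\alpha\zeta\big)N(v)$$

for some $C_1\ge1$. The choice $\zeta=\eta/C_1$ proves the first claim. Iterating the last display gives $R_\alpha(p)\le\max_iR_i+C_1\alpha\zeta$. Letting $\zeta\downarrow0$ proves the second claim. ∎

We can now bound the whole trajectory $(v_k)$ from above and below.

**Theorem 1.** Assume A1. There is $\beta_\star\ge1$ such that, for all $\alpha\in(0,\bar\alpha]$ and $t\ge0$,

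$$\mathbb P\Big(\sup_k\|v_k\|>\beta_\star(1+\alpha t)^{r_u}e^{t/p_\alpha}\Big)\le e^{-t}. \tag{11}$$

There are also $c,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and $t\ge0$,

$$\mathbb P\Big(\sup_k\|v_k\|>c\,e^{t/p_\alpha}\Big)\ge e^{-t}. \tag{12}$$

*Proof of (11).* Take a finite $p\in[\bar p,p_\alpha]$, and let $N$ be the norm of Proposition 2 with $\eta=1/(1+\alpha t)$. Then $\{e^{-\alpha\eta k}N(v_k)\}^p$ is a supermartingale. With probability at least $1-e^{-t-1}$, therefore,

$$\|v_k\|\le C(1+\alpha t)^{r_u}e^{\alpha\eta k}e^{(t+1)/p}\qquad\text{for all }k.$$

Let $k_0=4(t+1)/(a\bar\alpha)$. By (9), with probability at least $1-e^{-t-1}$, we have $\|v_k\|\le\sqrt\kappa$ for all $k\ge k_0$. For $k<k_0$, we have $\alpha\eta k\le\mathsf D$. A union bound gives (11) with $p$ in place of $p_\alpha$. Take $p=p_\alpha$ if this is finite, and let $p\to\infty$ otherwise. ∎

The lower bound (12) is proved in Appendix A.

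## 4 Finite-time Bounds at All Confidence Levels

We treat moderate and extreme confidence levels separately. For the former, we isolate the linear term, as in [1, 20]. Set

$$g_k=(\mathrm I-\alpha\bar A^\top)^ku,\qquad J_n(u)=\alpha\sum_{k=0}^{n-1}g_k^\top\varepsilon_{k+1},\qquad \chi=\log^{1/2}\Big(e+\frac1{\alpha+u^\top\Sigma u}\Big).$$

The factor $\chi$ is bounded in $\alpha$ as soon as $u^\top\Sigma u>0$.

**Proposition 3.** Assume A1. For $n\in\mathbb N$ and $t\ge1$,

$$\mathbb P\Big(|J_n(u)|>\sqrt{2\alpha\,u^\top\Sigma u\,t}+\mathsf D\alpha\chi t\Big)\le2e^{-t}.$$

**Proposition 4.** Assume A1. For $n\in\mathbb N\cup\{\infty\}$ and $2\le t\le\bar p$,

$$\mathbb P\big(|X_n(u)-J_n(u)|>\mathsf D\alpha t\big)\le3e^{-t}.$$

Both are proved in Appendix B.

For extreme levels we need a standard consequence of (4). If $(y_k)$ is adapted, then $\exp\sum_{k<n}\{\lambda y_k^\top\varepsilon_{k+1}-\lambda^2\mathrm C_\varepsilon^2\|y_k\|^2/2\}$ is a supermartingale. Chernoff's argument gives, for $s,t>0$,

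$$\mathbb P\Big(\Big|\sum_{k<n}y_k^\top\varepsilon_{k+1}\Big|>\mathrm C_\varepsilon s\sqrt{2t},\ \ \sum_{k<n}\|y_k\|^2\le s^2\Big)\le2e^{-t}. \tag{13}$$

Call a triple $(p,\beta,r)$, with $p\in[\bar p,\infty]$, $\beta\ge1$ and $r\ge0$, *admissible* if

$$\mathbb P\Big(\sup_k\|v_k\|>\beta(1+\alpha t)^re^{t/p}\Big)\le e^{-t}\qquad\text{for all }t\ge0 .$$

The next result transfers this bound to $X_n(u)$ with no additional logarithmic factor. Its proof stops the process at geometric levels, in the manner of Burkholder and Gundy [21].

**Proposition 5.** Assume A1, and let $(p,\beta,r)$ be admissible. For $n\in\mathbb N$ and $t\ge\bar p$,

$$\mathbb P\big(|X_n(u)|>\mathsf D\alpha\beta(1+\alpha t)^r\,\mathsf L_p(t)\big)\le3e^{-t}.$$

*Proof.* Let $q=\min(p,t)\ge\bar p$ and $j_0=\lfloor t/q\rfloor$. For $0\le j\le j_0$, set

$$h_j=\beta(1+\alpha t)^re^{t/q-j},\qquad \tau_j=\inf\{k:\|v_k\|>h_j\},$$

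and put $\tau_{j_0+1}=0$. Then $\tau_{j_0+1}\le\dots\le\tau_0$. Admissibility at the level $t-jq$ gives

$$\mathbb P(\tau_j<\infty)\le e^{-t+jq}, \tag{14}$$

and this also holds trivially for $j=j_0+1$. On $\{\tau_0=\infty\}$,

$$X_n(u)=\sum_{j=1}^{j_0+1}Y_j,\qquad Y_j=\alpha\sum_{k<n}\mathbf 1\{\tau_j\le k<\tau_{j-1}\}\,v_k^\top\varepsilon_{k+1}.$$

Fix $j$, put $t_j=j(q+1)$, and condition on $\mathcal F_{\tau_j}$ on the event $\{\tau_j<\infty\}$. Every $k\in[\tau_j,\tau_{j-1})$ satisfies $\|v_k\|\le h_{j-1}$. Apply (9) to the observations after $\tau_j$. With conditional probability at least $1-e^{-t_j}$,

$$\sum_{\tau_j\le k<\tau_{j-1}}\|v_k\|^2\le h_{j-1}^2\sum_{i\ge0}\min\{1,\kappa\rho^{2i}e^{2t_j/\bar p}\}\le\mathsf Dh_{j-1}^2\,\frac{1+t_j/\bar p}{\alpha}\le\mathsf Dh_{j-1}^2t_j .$$

The last step uses $t_j\ge\bar p\ge\bar\alpha/\alpha$. By (13), $|Y_j|\le\mathsf D\alpha h_{j-1}t_j$ with conditional probability at least $1-3e^{-t_j}$.

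By (14), the probability that $\tau_0<\infty$ or that one of these bounds fails is at most

$$e^{-t}+3\sum_{j\ge1}e^{-t+jq-t_j}=\Big(1+\frac3{e-1}\Big)e^{-t}\le3e^{-t}.$$

Outside this event,

$$|X_n(u)|\le\mathsf D\alpha h_0(q+1)\sum_{j\ge1}je^{1-j}\le\mathsf D\alpha\beta(1+\alpha t)^r\,qe^{t/q}.$$

Finally, $qe^{t/q}\le e\min(p,t)e^{t/p}\le2e\,\mathsf L_p(t)$, because $1-e^{-x}\ge\min(x,1)/2$. ∎

These three propositions give the main result.

**Theorem 2.** Assume A1. Let $u$ be a unit vector, $\alpha\in(0,\bar\alpha]$, $n\in\mathbb N$, $\delta\in(0,1/2]$ and $t=\log(6/\delta)$. For any admissible $(p,\beta,r)$, with probability at least $1-\delta$,

$$|u^\top(\theta_n-\theta^\star)|\le\sqrt{2\alpha\,u^\top\Sigma u\,t}+\mathsf D\alpha\big\{\chi t+\beta(1+\alpha t)^r\,\mathsf L_p(t)\big\}+\Delta_n\|\theta_0-\theta^\star\|, \tag{15}$$

where $\Delta_n=\min\{\sqrt\kappa\,\rho^ne^{t/\bar p},\ \beta(1+\alpha t)^re^{t/p}\}$. Under A1 alone, both of the following choices are admissible:

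- **(a)** $(p,\beta,r)=(p_\alpha,\beta_\star,r_u)$, where $\beta_\star$ does not depend on $\alpha$;
- **(b)** $(p,\beta,r)=(\bar p,\sqrt\kappa,0)$.

*Proof.* We use (5). By (9) or by admissibility, whichever gives the smaller bound, $\|v_n\|\le\Delta_n$ with probability at least $1-e^{-t}$. Note that $t>2$. If $t\le\bar p$, bound $X_n(u)$ by Propositions 3 and 4. Otherwise, use Proposition 5. In both cases the total failure probability is at most $6e^{-t}=\delta$. The choices (a) and (b) are admissible by (11) and (9). ∎

Choice (a) gives (3) when $r_u=0$ and $u^\top\Sigma u>0$. Its constant $\beta_\star$ comes from a compactness argument, so it is not explicit and may depend on the dimension.

Choice (b) is dimension-free, and it already implies (2) up to constants, since $\mathsf L_{\bar p}(t)\le p_0e^{t/p_0}$. It lowers the leading constant from about $394$ to $\sqrt2$, and the remainder from $\alpha\log^2(d/\delta)$ to $\alpha\chi\log(1/\delta)$ for $t\le\bar p$. When $u^\top\Sigma u>0$, the Gaussian term therefore dominates for $\log(1/\delta)\ll\alpha^{-1}$. In (2), it dominates only for $\log(1/\delta)\ll\alpha^{-1/3}$.

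Other triples are useful too. In least-squares regression, $\mathbf A_1$ is symmetric positive semidefinite, so $\|M_1\|\le1$ and $(\infty,1,0)$ is admissible. Then (15) is a dimension-free Bernstein inequality for every $\delta$. The exponential bound of [1, Theorem 2] requires almost sure strict contraction, which fails for rank-one matrices when $d\ge2$.

## 5 Optimality of the Bounds with Respect to $\alpha$ and $\delta$

By [1, Theorem 5], $\alpha^{-1/2}(\theta_\infty-\theta^\star)$ converges in law to $\mathcal N(0,\Sigma)$ as $\alpha\downarrow0$. Letting $\alpha\downarrow0$ and then $\delta\downarrow0$ shows that the constant $\sqrt2$ in (15) cannot be lowered. The next theorem shows that the exponent cannot be improved either, at any small fixed stepsize.

**Theorem 3.** Assume A1, and that $\Sigma$ is positive definite on $U$. There are $c,\alpha_0,\delta_0>0$ such that, for all $\alpha\le\alpha_0$ and $\delta\le\delta_0$,

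$$\mathbb P\Big(|u^\top(\theta_\infty-\theta^\star)|\ge c\min\big\{1,\sqrt{\alpha\log(1/\delta)}\big\}\,\delta^{-1/p_\alpha}\Big)\ge\delta .$$

The proof is in Appendix C.1. In this setting, Theorems 2 and 3 show that $u^\top\theta_\infty$ has a finite moment of order $p$ if and only if $p<p_\alpha$. No irreducibility, proximality or density assumption is needed.

We next describe $p_\alpha$ for small $\alpha$. Given a norm $N$ on $U$, call $(v,w)\in U^2$ a *dual pair* if $N(v)=w^\top v=1$ and $|w^\top x|\le N(x)$ for all $x\in U$. Let $\lambda_\star$ be the supremum of the $\lambda>0$ for which some norm satisfies

$$\mathbb E\big[\exp(-\lambda\,w^\top\mathbf Bv)\big]\le1\qquad\text{for all its dual pairs }(v,w). \tag{16}$$

This is a matrix version of the Cramér–Lundberg condition $\mathbb E[e^{-\lambda\mathbf A_1}]\le1$.

**Theorem 4.** Assume A1. Then $\lim_{\alpha\downarrow0}\alpha p_\alpha=\lambda_\star\in(0,\infty]$. If $\mathbf A_1$ is almost surely symmetric, then

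$$\lambda_\star=\sup\Big\{\lambda>0:\ \mathbb E\big[e^{-\lambda z^\top\mathbf A_1z}\big]\le1\text{ for all unit }z\in U\Big\}.$$

The proof is in Appendix C.2. We can now match the upper and lower bounds over the whole range of deviations.

**Corollary 1.** Under the assumptions of Theorem 3, suppose that $r_u=0$ and $\lambda_\star<\infty$. There are $c,C,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $x\ge0$,

$$c\,(1+Cx^2)^{-p_\alpha/2}\le\mathbb P\big(|u^\top(\theta_\infty-\theta^\star)|\ge x\big)\le C\,(1+cx^2)^{-p_\alpha/2}.$$

*Proof.* By Theorem 4, $\alpha p_\alpha$ is bounded above and below for small $\alpha$. Hence $\psi(t)=(e^{2t/p_\alpha}-1)^{1/2}$ is within constant factors of $\min\{1,\sqrt{\alpha t}\}\,e^{t/p_\alpha}$. Moreover, $\sqrt{\alpha t}$, $\alpha t$ and $\alpha\mathsf L_{p_\alpha}(t)$ are all at most $C\psi(t)$.

Apply Theorem 2(a) with $\theta_0=\theta^\star$ and let $n\to\infty$. This gives $\mathbb P(|X_\infty(u)|\ge C\psi(t))\le12e^{-t}$ for all $t\ge0$, the case $t<\log12$ being trivial. Theorem 3 and the monotonicity of $\psi$ give $\mathbb P(|X_\infty(u)|\ge c\psi(t))\ge\delta_0e^{-t}$ for all $t\ge0$. The claim follows from $e^{-t}=(1+\psi(t)^2)^{-p_\alpha/2}$. ∎

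Finally, the factor $(1+\alpha t)^{r_u}$ cannot be removed in general. Logarithmic corrections for triangular recursions are known in Kesten theory [22].

**Example 2.** Let $(\xi_n)$ be the signs of Example 1, and let $S$ be the shift $Se_i=e_{i+1}$, $Se_d=0$. Take $\mathbf A_n=\xi_n\mathrm I-S^\top$, independent standard Gaussian vectors $\mathbf b_n$, and $u=e_1$. Then A1 holds and $\Sigma$ is positive definite. All diagonal blocks of $\mathbf B$ equal $\xi_1$, so $p_\alpha$ is the same as in Example 1, by Proposition 2.

Put $\pi_k=\prod_{i\le k}(1-\alpha\xi_i)$. Expanding the product $\Pi_k$ gives

$$e_d^\top v_k\ge\pi_k\binom k{d-1}(\alpha/2)^{d-1}.$$

Let $x\ge e$. By the optional stopping argument of Appendix A, $\pi_k$ exceeds $x$ for some $k$ with probability at least $(2x)^{-p_\alpha}$. Any such $k$ is at least $\alpha^{-1}\log x$. On this event, for small $\alpha$, we have $\sup_k\|v_k\|\ge cx\log^{d-1}x$.

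Use this estimate in place of (12) in the proof of Theorem 3 when $\alpha\log(1/\delta)$ is large. Since $\alpha p_\alpha$ is bounded, the lower bound gains a factor $c\{1+\alpha\log(1/\delta)\}^{d-1}$. It then matches Theorem 2(a) with $r_u=d-1$.

## 6 Conclusion

Under the assumptions of [1], the last iterate of LSA satisfies a Bernstein inequality in which the second logarithm is replaced by $p_\alpha(\delta^{-1/p_\alpha}-1)$, with an additional logarithmic factor for matrices of positive depth. The leading constant and the exponent are optimal. In the setting of Corollary 1, the whole bound is optimal up to a constant factor. It remains open to estimate $\beta_\star$ explicitly, and to find the exact prefactor when $\lambda_\star=\infty$.

## Appendix A. Proof of the Lower Bound in Theorem 1

If $p_\alpha=\infty$, then (12) holds for any $c<1$, since $\|v_0\|=1$. Assume from now on that $p=p_\alpha<\infty$.

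*Step 1: the operator norm.* By Proposition 2, some block has $R_i=1$. Take $v\in V_i$ with $N_i(v)=1$. Let $Z_k=N_i(\Pi_k^{ii}v)$, where $\Pi_k^{ii}$ is the $i$-th diagonal block of $\Pi_k|_U$.

By Lemma 1, $Z_k^p$ is a martingale and $Z_{k+1}\le CZ_k$. By (9), $Z_k\to0$ almost surely. For $x\ge1$, let $\tau=\inf\{k:Z_k>x\}$. The stopped martingale is bounded, so

$$1=\mathbb E[Z_\tau^p\,\mathbf 1\{\tau<\infty\}]\le(Cx)^p\,\mathbb P(\tau<\infty).$$

Since $Z_k\le C\|\Pi_k|_U\|$, there is $c_1>0$ such that

$$\mathbb P\Big(\sup_k\|\Pi_k|_U\|>c_1x\Big)\ge(Cx)^{-p}. \tag{17}$$

*Step 2: reaching every direction.* Consider the vectors

$$e^{-s_j\mathbf B_{f_j}}\cdots e^{-s_1\mathbf B_{f_1}}u,\qquad j\ge0,\quad s_1,\dots,s_j\ge0,\quad f_1,\dots,f_j\in\mathcal D.$$

Their span contains $u$ and is preserved by every $\mathbf B_f$. By (F), it equals $U$. Choose a basis $(u_i)$ of $U$ among these vectors.

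In the expression for $u_i$, replace each $e^{-s\mathbf B_f}$ by $(\mathrm I-\alpha\mathbf B_f)^{\lfloor s/\alpha\rfloor}$. The resulting vector tends to $u_i$ as $\alpha\downarrow0$. By independence, it equals $\mathbb E[F_iv_{n_i}]$, where $n_i\le C/\alpha$ and $F_i$ is a product of $n_i$ factors of the form $f(\mathbf A_k)$. In particular, $0\le F_i\le2^{n_i}$ and $\mathbb E[F_i]=1$.

Hence there is $c_2>0$ such that, for small $\alpha$, every unit $w\in U$ satisfies $|\mathbb E[F_iw^\top v_{n_i}]|\ge2c_2$ for some $i$. Since $\|v_{n_i}\|\le(1+\alpha\mathrm C_A)^{n_i}\le C$, we get

$$2c_2\le c_2+C2^{n_i}\,\mathbb P(|w^\top v_{n_i}|\ge c_2).$$

Therefore, for every unit $w\in U$,

$$\sum_i\mathbb P(|w^\top v_{n_i}|\ge c_2)\ge e^{-C/\alpha}. \tag{18}$$

*Step 3: conclusion.* Let $(\Pi'_k)$ be an independent copy of $(\Pi_k)$. For each $i$, the sequence $(\Pi_k'v_{n_i})_k$ has the law of $(v_{n_i+k})_k$.

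On the event in (17) for $\Pi'$, take the first $k$ with $\|\Pi'_k|_U\|>c_1x$, and a top right singular vector $w$ of this operator. Then $\|\Pi'_kv_{n_i}\|\ge\|\Pi'_k|_U\|\,|w^\top v_{n_i}|$. Conditioning on $\Pi'$ and using (18), we obtain

$$d\;\mathbb P\Big(\sup_k\|v_k\|>c_1c_2x\Big)\ge e^{-C/\alpha}(Cx)^{-p}.$$

Since $p\ge\max(2,\bar\alpha/\alpha)$, this probability is at least $(C_2x)^{-p}$ for some $C_2\ge1$. If $e^{t/p}\ge C_2$, take $x=e^{t/p}/C_2$ to get (12). Otherwise, (12) holds trivially for $c<1/C_2$. ∎

## Appendix B. Proofs for Section 4

Write $G=\mathrm I-\alpha\bar A^\top$. By (8) and Jensen's inequality, $\|G^k\|\le\sqrt\kappa\rho^k$.

### B.1 Proof of Proposition 3

We use Bernstein's inequality in the form of [23, Theorem 2.10]. Suppose that independent centered variables $\xi_k$ satisfy $\sum_k\mathbb E[\xi_k^2]\le V$, and $\sum_k\mathbb E|\xi_k|^j\le\frac{j!}2Vb^{j-2}$ for all integers $j\ge3$. Then

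$$\mathbb P\Big(\Big|\sum_k\xi_k\Big|>\sqrt{2Vt}+bt\Big)\le2e^{-t}.$$

Take $\xi_k=g_k^\top\varepsilon_{k+1}$ for $k<n$. The Lyapunov equation for $\Sigma$ gives

$$\alpha\,\mathbb E[\xi_k^2]=g_k^\top\Sigma g_k-g_{k+1}^\top\Sigma g_{k+1}+\alpha^2g_k^\top\bar A\Sigma\bar A^\top g_k .$$

The definition of $Q$ gives $\|e^{-s\bar A}\|^2\le\kappa e^{-2as}$, so $\|\Sigma\|\le\kappa\mathrm C_\varepsilon^2/(2a)$. Summing over $k$, we may take $V=\alpha^{-1}u^\top\Sigma u+\mathsf D_0$ with $\mathsf D_0\ge1$. Note that $e^{-\chi^2}\le\alpha V$.

Let $s=\sqrt\kappa\,\mathrm C_\varepsilon$, so that $\xi_k\in\operatorname{SG}(s^2\rho^{2k})$. Then

$$\mathbb P(|\xi_k|>2s\chi)\le2e^{-2\chi^2},\qquad \mathbb E[\xi_k^{2j}]\le2^{j+1}j!\,(s\rho^k)^{2j}.$$

Split each expectation at the level $2s\chi$, and apply the Cauchy–Schwarz inequality to the upper part. For $j\ge3$,

$$\sum_k\mathbb E|\xi_k|^j\le(2s\chi)^{j-2}V+2\,j!\,(\sqrt2s)^j\,\frac{4e^{-\chi^2}}{a\alpha}\le\frac{j!}2V(\mathsf D\chi)^{j-2}.$$

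The claim follows, because $\alpha\sqrt{2Vt}\le\sqrt{2\alpha\,u^\top\Sigma u\,t}+\mathsf D\alpha t$ for $t\ge1$. ∎

### B.2 Proof of Proposition 4

We have

$$v_k-g_k=-\alpha\sum_{j=1}^kG^{k-j}(\mathbf A_j-\bar A)^\top v_{j-1}.$$

For fixed $k$, the summands are martingale differences in $j$. By (8), each has $L^t$ norm at most $2\kappa\mathrm C_A\rho^{k-1}$. Repeated use of (7) gives

$$\|v_k-g_k\|_{L^t}^2\le4\kappa^2\mathrm C_A^2\,t\,\alpha^2k\rho^{2k-2}.$$

Let $W^2=\sum_{k\ge0}\|v_k-g_k\|^2$. Since $\sum_kk\rho^{2k-2}\le16/(a\alpha)^2$, Minkowski's inequality in $L^{t/2}$ gives $\|W\|_{L^t}\le\mathsf D\sqrt t$. By Markov's inequality, $\mathbb P(W>e\mathsf D\sqrt t)\le e^{-t}$.

Now apply (13) with $y_k=v_k-g_k$ and $s=e\mathsf D\sqrt t$. This proves the claim for finite $n$. The case $n=\infty$ follows from almost sure convergence and Fatou's lemma. ∎

## Appendix C. Proofs for Section 5

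### C.1 Proof of Theorem 3

**Lemma 2.** Under the assumptions of Theorem 3, there are $c,t_0,s_0,\alpha_0>0$ with the following property. For $\alpha\le\alpha_0$, unit $w\in U$, $y\in\mathbb R$ and $t_0\le t\le s_0/\alpha$,

$$\mathbb P\big(|y+X_\infty(w)|\ge c\sqrt{\alpha t}\big)\ge e^{-t}.$$

*Proof.* Let $\xi_k=(G^kw)^\top\varepsilon_{k+1}$, $J=J_\infty(w)=\alpha\sum_{k\ge0}\xi_k$ and $n=\lfloor1/\alpha\rfloor$. As $\alpha\downarrow0$, uniformly in $w$,

$$\alpha\sum_{k<n}\mathbb E|\xi_k|\longrightarrow\int_0^1\mathbb E|w^\top e^{-s\bar A}\varepsilon_1|\,ds .$$

The limit is continuous in $w$, and it is positive. Otherwise the analytic function $s\mapsto w^\top e^{-s\bar A}\Sigma_\varepsilon e^{-s\bar A^\top}w$ would vanish identically, contradicting $w^\top\Sigma w>0$. So the left-hand side is at least some $c>0$, for all unit $w\in U$ and all small $\alpha$.

For $2\le q\le n$, set

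$$h_k=\tfrac12\big(\operatorname{sgn}\xi_k-\mathbb E[\operatorname{sgn}\xi_k]\big),\qquad F=\prod_{k<n}\big(1+\sqrt{q/n}\,h_k\big).$$

Then $F\ge0$, $\mathbb E[F]=1$ and $\mathbb E[F^2]\le e^q$. By independence, Jensen's inequality and the Cauchy–Schwarz inequality,

$$c\sqrt{\alpha q}\le\frac\alpha2\sqrt{\frac qn}\sum_{k<n}\mathbb E|\xi_k|=\mathbb E[FJ]\le\mathbb E^{2/q}\big[F|J|^{q/2}\big]\le e\|J\|_{L^q}.$$

On the other hand, $J\in\operatorname{SG}(\mathsf D\alpha)$, so $\|J\|_{L^{2q}}\le\mathsf D\sqrt{\alpha q}$.

Let $Y=y+J$. As $J$ is centered, $|y|\le\|Y\|_{L^q}$ and $\|J\|_{L^q}\le2\|Y\|_{L^q}$. Hence $\|Y\|_{L^{2q}}\le C\|Y\|_{L^q}$. The Paley–Zygmund inequality applied to $|Y|^q$ gives

$$\mathbb P\big(|Y|\ge\tfrac12\|Y\|_{L^q}\big)\ge(1-2^{-q})^2C^{-2q}\ge e^{-C_3q}.$$

Take $q=t/(2C_3)$, which lies in $[2,n]$ if $t_0$ is large and $s_0$ is small. We obtain $\mathbb P(|Y|\ge2c\sqrt{\alpha t})\ge e^{-t/2}$ for a new constant $c$.

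Decrease $s_0$ so that $t\le\bar p$ and $\mathsf D\alpha t\le c\sqrt{\alpha t}$. By Proposition 4, the probability in the lemma is at least $e^{-t/2}-3e^{-t}$. This is at least $e^{-t}$ for $t\ge3$. ∎

*Proof of Theorem 3.* Let $\delta_0=e^{-t_0}$, $t=\log(1/\delta)$ and $t_1=s_0/\alpha$. Take $\alpha$ small enough that $t_1\ge t_0$. Note that $e^{t_1/p_\alpha}\le e^{s_0/\bar\alpha}$. If $t\le t_1$, the claim follows from Lemma 2 with $y=0$.

If $t>t_1$, let $\tau$ be the first time at which $\|v_k\|>c\,e^{(t-t_1)/p_\alpha}$, with $c$ as in (12). Then $\mathbb P(\tau<\infty)\ge e^{-(t-t_1)}$. On $\{\tau<\infty\}$,

$$X_\infty(u)=X_\tau(u)+\|v_\tau\|\,X'_\infty\big(v_\tau/\|v_\tau\|\big),$$

where $X'_\infty$ is built from the observations after $\tau$ and is independent of $\mathcal F_\tau$. Apply Lemma 2 conditionally, at the level $t_1$. It gives $|X_\infty(u)|\ge c\sqrt{s_0}\,\|v_\tau\|$ with conditional probability at least $e^{-t_1}$. Hence, for a smaller constant $c$, we have $|X_\infty(u)|\ge c\,e^{t/p_\alpha}$ with probability at least $e^{-t}$. ∎

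### C.2 Proof of Theorem 4

In this proof, constants may also depend on the fixed numbers $\lambda,\lambda'$ and on a fixed norm. Set $\phi_\alpha(\lambda)=(\lambda/\alpha)\log R_\alpha(\lambda/\alpha)$. This function is convex, and (8) gives $\phi_\alpha(\lambda)\le-a\lambda/4$ for $\lambda\le\bar\alpha$. Hence, for $0<\lambda<\lambda'$ and along any sequence $\alpha\downarrow0$,

$$\limsup\phi_\alpha(\lambda')\le0\quad\Longrightarrow\quad\limsup\phi_\alpha(\lambda)<0. \tag{19}$$

*Upper limit.* Let $0<\lambda<\limsup_{\alpha\downarrow0}\alpha p_\alpha$, and put $p=\lambda/\alpha$. By (19), $\phi_\alpha(\lambda)$ stays below a negative constant along some sequence $\alpha\downarrow0$. Along it, there are norms $N$ with

$$\|v\|\le N(v)\le C\|v\|,\qquad \mathbb E[N(M_1v)^p]\le e^{-c}N(v)^p.$$

If $p\le\bar p$, take a multiple of $\|\cdot\|_{Q^{-1}}$. Otherwise, use Proposition 2 with a small fixed $\eta$, noting that $\{R_\alpha(p)+\alpha\eta\}^p\le e^{\phi_\alpha(\lambda)+2\lambda\eta}$.

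For a dual pair $(v,w)$ of $N$, we have $|w^\top\mathbf Bv|\le C$. For small $\alpha$, it follows that

$$N(M_1v)\ge1-\alpha w^\top\mathbf Bv\ge\exp(-\alpha w^\top\mathbf Bv-C\alpha^2).$$

Thus $\mathbb E[\exp(-\lambda w^\top\mathbf Bv)]\le e^{-c+C\alpha}\le1$ for some $\alpha$ in the sequence. This is (16), so $\lambda_\star\ge\limsup\alpha p_\alpha\ge\bar\alpha$.

*Lower limit.* Suppose that (16) holds at $\lambda'$ for a norm $N$ with unit ball $K$. Let $N_\eta$ be the norm whose unit ball is the closed Euclidean $\eta$-neighbourhood of $K$ in $U$. Each boundary point of this set has a unique supporting hyperplane. Hence $N_\eta$ is continuously differentiable away from the origin.

Let $(v',w')$ be a dual pair of $N_\eta$, so that $w'=\nabla N_\eta(v')$. Write $v'=v+\eta z$ with $v\in K$ and $\|z\|\le1$. Then $v$ maximizes $x\mapsto w'^\top x$ over $K$, and $w'^\top v=1-\eta\|w'\|$. So $(v,w'/w'^\top v)$ is a dual pair of $N$ within distance $C\eta$ of $(v',w')$, for small $\eta$. Consequently,

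$$\mathbb E[\exp(-\lambda'w'^\top\mathbf Bv')]\le e^{C\eta}.$$

For fixed $\eta$, we have $N_\eta(M_1v')=1-\alpha w'^\top\mathbf Bv'+o(\alpha)$, uniformly in $v'$ and in the value of $\mathbf B$. Therefore $\mathbb E[N_\eta(M_1v')^{\lambda'/\alpha}]\le e^{C\eta+o(1)}$, and iterating gives $\phi_\alpha(\lambda')\le C\eta+o(1)$.

Let $\alpha\downarrow0$ and then $\eta\downarrow0$. By (19), for each $\lambda<\lambda'$ we have $\phi_\alpha(\lambda)<0$ for all small $\alpha$. Hence $\liminf\alpha p_\alpha\ge\lambda'$, and so $\liminf\alpha p_\alpha\ge\lambda_\star$.

*Symmetric case.* The dual pairs of the Euclidean norm are the pairs $(z,z)$ with $\|z\|=1$. This gives one inequality.

Conversely, suppose that (16) holds for some norm $N$, and fix a unit $z\in U$. Set

$$Z=\mathbb E\big[e^{-\lambda z^\top\mathbf Bz}\big],\qquad f=Z^{-1}e^{-\lambda z^\top\mathbf Bz},\qquad H=\mathbb E[f\mathbf B].$$

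Let $v$ be an eigenvector for the smallest eigenvalue of the symmetric operator $H$, normalized by $N(v)=1$. Complete it to a dual pair $(v,w)$. Then $w^\top Hv=\lambda_{\min}(H)\le z^\top Hz$. By Jensen's inequality,

$$1\ge\mathbb E\big[e^{-\lambda w^\top\mathbf Bv}\big]=Z\,\mathbb E\big[f\,e^{\lambda(z^\top\mathbf Bz-w^\top\mathbf Bv)}\big]\ge Z\,e^{\lambda(z^\top Hz-w^\top Hv)}\ge Z .$$

This gives the other inequality. ∎
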